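# Consistency of hierarchical normal priors in nonparametric regression: a short proof

Claude

*Autonomous unpublished manuscript*

A normal response $Y$ has variance 1 and mean $f(\xi)$, where $\xi$ is a sequence of binary covariates. The prior on $f$ chooses $k$ with probability $w_k$, and then assigns independent standard normal values to the $2^k$ patterns of the first $k$ covariates. Diaconis and Freedman (1998) proved that, with balanced data, the posterior is almost surely consistent at every $f\in L_2$, provided infinitely many $w_k$ are positive. A short proof is given here. It rests on one statistic, the sum of squared residuals about the true $f$, and it gives an exponential bound without computing any posterior distribution. The companion theorems on model order and flat priors are also proved.

*Keywords:* Bayes estimates; chi-square test; consistency; hierarchical prior; model selection

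## 1. Introduction

Suppose responses are generated as $Y=f(\xi)+\zeta$, with standard normal errors $\zeta$ and an unknown regression function $f$. A statistician has a nested sequence of finite-dimensional models for $f$, a normal prior $\pi_k$ on model $k$, and a prior weight $w_k$ for that model. Will the posterior settle near the true $f$? The difficulty is that the weights may decrease very slowly. Models with as many parameters as observations then carry appreciable prior mass, and such models can fit the noise.

Diaconis and Freedman (1998), cited below as DF, showed that for dyadic step functions and balanced data the answer is always yes. Their proof computes the posterior and the predictive density in each model. It estimates these separately for $k$ fixed, $k$ intermediate, and $2^k$ comparable to the sample size or larger, and then compares the three ranges. Some twenty lemmas, propositions and corollaries are involved.

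The proof in Sections 3 and 4 keeps one ingredient of theirs, a truncation argument for the strong law, which is given in full. The rest is replaced by the triangle inequality and the Laplace transform of a squared normal variable. No hypothesis is added, and convergence is still almost sure.

### 1.1. Why consistency?

Here is the idea, informally. Look at the mean squared residual about the true $f$. If $f$ generates the data, this statistic is close to 1. If a step function $g$ with no more steps than observations generates the data, it is close to $1+\|g-f\|^2$. If $g$ is drawn from the prior on a still larger model, each subject receives an independent $N(0,1)$ mean, and the statistic is close to $2+\|f\|^2$.

So one test separates $f$ from all the distant alternatives, in all the models at once. A large model can make the residuals about its own fitted function small. What matters, however, is the probability it gives to small residuals about $f$, and that is exponentially small. There is no need to find out which models the posterior prefers.

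DF (Section 1.2) attributed consistency to the fact that a non-trivial mixture of $N(\mu,1)$ laws lies outside that family. The test turns this heuristic into a proof, by detecting the extra variance that mixing creates.

### 1.2. Literature review

Binary regression with dyadic hierarchical priors was treated by Diaconis and Freedman (1993); there, consistency can fail at $f\equiv\frac12$. Coram and Lalley (2006) allowed the steps to have random locations. They too divide the models into three ranges.

The plan followed here goes back to Schwartz (1965): bound the denominator in Bayes' formula by prior mass near the truth, and bound the numerator by a test. See also Freedman (1963), Barron (1988), and the survey by Choi and Ramamoorthi (2008), which covers separation of the truth from prior mixtures. Versions for regression are given by Amewou-Atisso *et al.* (2003) and Choi and Schervish (2007).

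The plan leaves the test to be found. Usually one covers a sieve by small balls and requires the complement of the sieve to have exponentially small prior mass (Barron *et al.* 1999; Ghosal *et al.* 1999). Walker (2004) works instead with square roots of prior masses and of predictive densities; the latter device is borrowed in Section 5. For hierarchical priors, such conditions restrict the tail of the weights, as Coram and Lalley (2006, Section 1.3) explain. Bariletto and Walker (2026) remove restrictions of this kind for Gaussian mixtures in density estimation, by a different method.

The chi-square test for a normal mean vector is classical; see Baraud (2002) for its non-asymptotic theory. The contribution here is the observation that this test completes Schwartz's plan for the DF problem, with no sieve. We know of no earlier proof of the full theorem other than the original. No result of the papers just cited is assumed below.

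## 2. The set-up

Let $\lambda$ be coin-tossing measure on infinite sequences of 0s and 1s. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\Theta=L_2(\lambda)$. Fixing the first $k$ bits divides sequence space into $2^k$ *cells of level $k$*. Let $\Theta_k$ be the space of functions constant on each such cell. These spaces increase, and their union is dense in $\Theta$.

The *standard normal* prior $\pi_k$ on $\Theta_k$ makes the $2^k$ values independent $N(0,1)$. The *hierarchical* prior is

$$\pi=\sum_{k=0}^\infty w_k\pi_k,\qquad w_k\ge0,\quad \sum_k w_k=1,\quad w_k>0\text{ for infinitely many }k. \tag{2.1}$$

Any summable weights can be normalized in this way.

The design is *balanced*. At stage $n$ there are $N=2^n$ subjects, one for each cell $t$ of level $n$. Subject $t$ has covariate $\xi_t$, distributed as $\lambda$ conditioned on cell $t$, and response

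$$Y_t=f(\xi_t)+\zeta_t,\qquad \zeta_t\sim N(0,1). \tag{2.2}$$

Within a stage, all the $\xi_t$ and $\zeta_t$ are independent. The dependence between stages is arbitrary. Write $P_f$ and $E_f$ for probability and expectation, and $\tilde\pi_n$ for the posterior given the data of stage $n$. The prior is *consistent* at $f$ if, for every $\delta>0$, the set

$$B_\delta=\{g\in\Theta:\|g-f\|\ge\delta\}$$

has $\tilde\pi_n(B_\delta)\to0$, $P_f$-almost surely.

The theorems are numbered as in DF. The first is the main one; its explicit bound is an addition to the original statement.

**Theorem 2.1.** *With balanced data (2.2) and standard normal $\pi_k$, the prior (2.1) is consistent at every $f\in L_2$. Indeed, for $0<\delta\le1$,*

$$\limsup_{n\to\infty}\frac1N\log\tilde\pi_n(B_\delta)\le-\frac{\delta^4}{24}\qquad P_f\text{-almost surely.}$$

**Theorem 2.2.** *In the same setting, let $f\in\Theta_k$ and $w_k>0$. Then $\tilde\pi_n(\Theta_k)\to1$, $P_f$-almost surely.*

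Call $\pi_k$ *flat* if it is Lebesgue measure on the $2^k$ values. Flat priors with $k>n$ do not give proper posteriors, so we adopt convention (8.3) of DF. Put $T_n=\sum_{k\ge n}w_k$, and at stage $n$ use the prior

$$\nu_n=\sum_{k<n}w_k\pi_k+T_n\pi_n. \tag{2.3}$$

**Theorem 2.3.** *With balanced data (2.2), weights as in (2.1), and flat priors combined by (2.3), let*

$$\gamma=\tfrac12\log(2\pi e)+\limsup_{n\to\infty}2^{-n}\log T_n.$$

*If $\gamma<0$, consistency holds at every $f\in L_2$. If $\gamma>0$, it fails at every $f\in L_2$.*

The proof of Theorem 2.1 is complete at the end of Section 4. Section 5 proves Theorem 2.2, Section 6 removes normality from the prior, and Section 7 proves Theorem 2.3.

## 3. Proofs: preliminary facts

Fix a Borel version of $f$. The law of the covariates does not involve the regression function. Thus the likelihood ratio of a step function $g$ against $f$ is

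$$L(g)=\exp\Big\{\tfrac12\sum_t\big(Y_t-f(\xi_t)\big)^2-\tfrac12\sum_t\big(Y_t-g(\xi_t)\big)^2\Big\}.$$

For measurable $A\subset\Theta$ and any non-negative function $\Phi$ of the data at stage $n$,

$$\tilde\pi_n(A)=\frac{\int_AL\,d\pi}{\int L\,d\pi},\qquad E_f\{\Phi L(g)\}=E_g\Phi. \tag{3.1}$$

It helps to view the data as step functions. Let $y,u,z\in\Theta_n$ take the values $Y_t$, $f(\xi_t)$, $\zeta_t$ on cell $t$, so that $y=u+z$. Dependence on $n$ is suppressed. Then

$$L(g)=\exp\big\{\tfrac12N\big(\|z\|^2-\|y-g\|^2\big)\big\}\qquad\text{for }g\in\Theta_n. \tag{3.2}$$

If $k\ge n$, the subjects lie in distinct cells of level $k$. Hence:

$$\text{if }k\ge n,\ g\sim\pi_k\text{ and the data follow }P_g,\text{ then given the covariates the }Y_t\text{ are i.i.d. }N(0,2). \tag{3.3}$$

Markov's inequality and the Borel–Cantelli lemma give the following:

$$\text{if }X_n\ge0\text{ and }E_fX_n\le c_n,\text{ then almost surely }X_n\le n^2c_n\text{ for all large }n. \tag{3.4}$$

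The first lemma describes the residuals when $f$ is true. The truncation is the standard one (Feller 1968), used in this setting in Theorem 4.1 of DF.

**Lemma 3.1.** *$P_f$-almost surely, $\|z\|\to1$ and $\|u-f\|\to0$. Consequently $\|y-f\|\to1$.*

**Proof.** The variable $\|z\|^2$ has mean 1 and variance $2/N$. Chebyshev's inequality and Borel–Cantelli give the first claim.

For the second, fix $g\in\Theta_j$ and let $h=(f-g)^2\in L_1$. For $n\ge j$, we have $\|u-g\|^2=N^{-1}\sum_th(\xi_t)$. The laws of the $\xi_t$ add up to $N\lambda$. Replace $h$ by $h1_{\{h\le N\}}$ and apply Chebyshev's inequality to the truncated average, whose mean is at most $\|f-g\|^2$. For $\varepsilon>0$, this gives

$$P_f\big\{\|u-g\|^2>\|f-g\|^2+\varepsilon\big\}\le N\lambda\{h>N\}+\frac1{\varepsilon^2N}\int_{\{h\le N\}}h^2\,d\lambda .$$

The right side is summable in $n$, because pointwise

$$\sum_{n:\,2^n<h}2^n\le2h,\qquad\sum_{n:\,2^n\ge h}h^2/2^n\le2h.$$

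So almost surely $\limsup\|u-g\|\le\|f-g\|$, and therefore $\limsup\|u-f\|\le2\|f-g\|$. Let $g$ run through a sequence of step functions tending to $f$. □

The second lemma describes the same residuals under an alternative.

**Lemma 3.2.** *Let $g\in\Theta_n$ have value $g_t$ on cell $t$. Suppose the $Y_t$ are independent $N(g_t,\sigma^2)$, with $\sigma^2\le2$. For $\tau>0$,*

$$E\exp\{-\tau N\|y-f\|^2\}\le\exp\Big\{-\tau N\,\frac{\sigma^2+\|g-f\|^2}{1+4\tau}\Big\}.$$

**Proof.** If $X$ is $N(b,\sigma^2)$, then

$$Ee^{-\tau X^2}=(1+2\tau\sigma^2)^{-1/2}\exp\Big\{-\frac{\tau b^2}{1+2\tau\sigma^2}\Big\}\le\exp\Big\{-\tau\,\frac{\sigma^2+b^2}{1+4\tau}\Big\},$$

by the inequality $\log(1+x)\ge x/(1+x)$. Let $f_n$ be the projection of $f$ on $\Theta_n$, with value $a_t$ on cell $t$. Apply the bound to each $X=Y_t-a_t$ and multiply. This proves the lemma with $f_n$ in place of $f$. Replacing $f_n$ by $f$ adds the same constant $\|f-f_n\|^2$ to both squared norms, which preserves the inequality. □

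## 4. Estimating the posterior $\tilde\pi_n$

We bound the two integrals in (3.1), starting with the denominator.

**Lemma 4.1.** *$P_f$-almost surely, $\liminf N^{-1}\log\int L\,d\pi\ge0$.*

**Proof.** Fix $\varepsilon>0$. Choose $k$ with $w_k>0$, so large that $U=\{g\in\Theta_k:\|g-f\|<\varepsilon\}$ is non-empty. Since $U$ is open in $\Theta_k$, we have $\pi_k(U)>0$. For $n\ge k$, (3.2) and the triangle inequality give

$$\int L\,d\pi\ge w_k\pi_k(U)\exp\Big\{\tfrac12N\big[\|z\|^2-(\|y-f\|+\varepsilon)^2\big]\Big\}.$$

By Lemma 3.1, the expression in square brackets tends to $1-(1+\varepsilon)^2$. Let $\varepsilon\to0$. □

**Lemma 4.2.** *Let $0<\delta\le1$. Then $P_f$-almost surely, $\limsup N^{-1}\log\int_{B_\delta}L\,d\pi\le-\delta^4/24$.*

**Proof.** Put $\tau=\delta^2/8$ and $\Phi=\exp\{-\tau N\|y-f\|^2\}$. For every $k$,

$$\int_{B_\delta}E_g\Phi\;\pi_k(dg)\le\exp\Big\{-\tau N\,\frac{1+\delta^2}{1+4\tau}\Big\}. \tag{4.1}$$

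Indeed, if $k\le n$, apply Lemma 3.2 with $\sigma^2=1$ to each $g\in B_\delta\cap\Theta_k$. If $k>n$, enlarge the range of integration to $\Theta$. By (3.3), Lemma 3.2 then applies with mean 0 and $\sigma^2=2\ge1+\delta^2$.

Average (4.1) with the weights $w_k$. By (3.1) and Fubini's theorem, the left side becomes $E_f\{\Phi\int_{B_\delta}L\,d\pi\}$. Now use (3.4) and divide by $\Phi$. Almost surely, for all large $n$,

$$\int_{B_\delta}L\,d\pi\le n^2\exp\Big\{\tau N\Big[\|y-f\|^2-\frac{1+\delta^2}{1+4\tau}\Big]\Big\}.$$

Finally, $\|y-f\|\to1$ by Lemma 3.1, and

$$\tau\Big[1-\frac{1+\delta^2}{1+4\tau}\Big]=-\frac{\delta^4}{16+8\delta^2}\le-\frac{\delta^4}{24}.\qquad\square$$

**Proof of Theorem 2.1.** Substitute Lemmas 4.1 and 4.2 into (3.1). □

## 5. Models of finite order

To prove Theorem 2.2, suppose $f\in\Theta_k$ and $w_k>0$. Let $d=2^k$, $n>k$, and $M_j=\int L\,d\pi_j$. By (3.3), $M_j=M_n$ for $j\ge n$. Thus

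$$1-\tilde\pi_n(\Theta_k)\le\frac{\max_{k<j\le n}M_j}{w_kM_k}. \tag{5.1}$$

**Lemma 5.1.** *There is a constant $c>0$ with $M_k\ge cN^{-d/2}$ for all $n>k$.*

**Proof.** Now $u=f$, so for $g\in\Theta_k$,

$$L(g)=\exp\big\{N\langle z,g-f\rangle-\tfrac12N\|g-f\|^2\big\}.$$

Integrate over the cube of $g$ whose $d$ values are within $N^{-1/2}$ of those of $f$. This cube has volume $2^dN^{-d/2}$. On it, $N\|g-f\|^2\le1$, and the density of $\pi_k$ has a positive lower bound free of $n$. The cube is symmetric about $f$, so the average of $\exp\{N\langle z,g-f\rangle\}$ over it is at least 1, by Jensen's inequality. □

**Lemma 5.2.** *$E_f\sqrt{M_j}=O(N^{-3d/8})$, uniformly for $k<j\le n$.*

**Proof.** Let $D=2^j$ and $m=N/D$. We have $M_j=q(Y)/p(Y)$, where $p$ is the true density of the response vector and $q$ is its predictive density under $\pi_j$. Hence $E_f\sqrt{M_j}=\int\sqrt{pq}$.

Both densities are normal. The covariance of $p$ is the identity. The density $q$ has mean 0, and its covariance has the eigenvalue $m+1$ with multiplicity $D$, all other eigenvalues being 1. Rotate to an eigenbasis, so that the integral factors. For the densities of $N(a,1)$ and $N(0,v)$, the integral of the square root of the product is

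$$\big[4v/(1+v)^2\big]^{1/4}\exp\big\{-a^2/(4+4v)\big\}.$$

Dropping the exponential factors gives

$$E_f\sqrt{M_j}\le\Big[\frac{4(m+1)}{(m+2)^2}\Big]^{D/4}\le\Big[\min\Big(\frac89,\frac4m\Big)\Big]^{D/4}.$$

If $D>N^{1/4}$, this is at most $(8/9)^{N^{1/4}/4}$. Otherwise $m\ge N^{3/4}$. Since $D\ge2d$, the bound is then at most $(4N^{-3/4})^{d/2}$ for $n\ge3$. □

**Proof of Theorem 2.2.** Take square roots in (5.1), and bound the maximum by a sum. The two lemmas give

$$E_f\sqrt{1-\tilde\pi_n(\Theta_k)}=O(nN^{-d/8}).$$

Now apply (3.4). □

## 6. A generalization

DF (Section 7) suggested that the normal prior could be replaced by densities satisfying boundedness, smoothness and tail conditions. When the values have a common prior law, none of those conditions is needed for consistency.

**Proposition 6.1.** *Let $\mu$ be a probability on the line that charges every non-empty open interval. Let $\pi_k$ make the $2^k$ values independent with law $\mu$. With balanced data (2.2), the prior (2.1) is consistent at every $f\in L_2$.*

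**Proof.** Each $\pi_k$ still charges the non-empty open subsets of $\Theta_k$. So the only step in Section 4 that needs attention is (4.1) for $k>n$. In that case $Y_t=\theta_t+\zeta_t$, where the $\theta_t$ are i.i.d. with law $\mu$, independent of the errors.

Let $\rho=\min\{\mu(-\infty,-1],\,\mu[1,\infty)\}>0$. For every real $a$, the chance that $|\theta_t-a|\ge1$ is at least $\rho$. Put $\kappa=\tau/(1+4\tau)<1$, and let $a_t$ be the mean of $f$ on cell $t$. Condition on the $\theta_t$ and use Lemma 3.2 with $\sigma^2=1$:

$$\int E_g\Phi\;\pi_k(dg)\le e^{-\kappa N}\prod_tEe^{-\kappa(\theta_t-a_t)^2}\le e^{-\kappa N}\big[1-\rho(1-e^{-\kappa})\big]^N\le e^{-\kappa N(1+\rho/2)}.$$

Thus (4.1) holds whenever $\delta^2\le\rho/2$, which suffices. □

## 7. Improper priors

It remains to prove Theorem 2.3. In this section the $\pi_k$ are flat. Write (2.3) as $\nu_n=\sum_{k\le n}v_k\pi_k$; then $\sum v_k=1$ and $v_k\le T_k$. Lemma 4.1 holds with $\nu_n$ in place of $\pi$, by the same proof. The next lemma accounts for the constant $2\pi e$.

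**Lemma 7.1.** *Let $K>2\pi e$. There is an $\varepsilon\in(0,\frac12)$ such that, for all $n$ and all $k\le n$, the integral*

$$J_k=\int\exp\{\tfrac12\varepsilon N\|g-u\|^2\}\,L(g)\,\pi_k(dg)$$

*satisfies $E_fJ_k^\varepsilon\le K^{\varepsilon2^k/2}$.*

**Proof.** Let $D=2^k$, $m=N/D$ and $\beta=1-\varepsilon$. By (3.2), the integrand is

$$\exp\{N\langle z,g-u\rangle-\tfrac12\beta N\|g-u\|^2\}.$$

Let $u+r$ be the projection of $u$ on $\Theta_k$, so that $r$ is orthogonal to $\Theta_k$. Let $Z_i$ be $m^{-1/2}$ times the sum of the $\zeta_t$ in the $i$th cell of level $k$. Completing the square in each of the $D$ values of $g$ gives

$$J_k=\Big(\frac{2\pi}{\beta m}\Big)^{D/2}\exp\Big\{N\langle z,r\rangle-\tfrac12\beta N\|r\|^2+\frac1{2\beta}\sum_{i=1}^DZ_i^2\Big\}.$$

Given the covariates, the $Z_i$ are independent $N(0,1)$. The variable $N\langle z,r\rangle$ is independent of them, and is normal with mean 0 and variance $N\|r\|^2$. The terms involving $r$ therefore contribute a factor $\exp\{\frac12\varepsilon(\varepsilon-\beta)N\|r\|^2\}\le1$ to the conditional mean of $J_k^\varepsilon$. Since $m\ge1$,

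$$E_fJ_k^\varepsilon\le\Big[\frac{2\pi}{\beta}\Big(1-\frac\varepsilon\beta\Big)^{-1/\varepsilon}\Big]^{\varepsilon D/2}.$$

The expression in square brackets tends to $2\pi e$ as $\varepsilon\to0$. □

**Proof of Theorem 2.3.** *The case $\gamma<0$.* There are $K>2\pi e$ and $C<\infty$ with $T_k\le CK^{-2^k/2}$ for all $k$. Take $\varepsilon$ from Lemma 7.1. By subadditivity of $x\mapsto x^\varepsilon$,

$$E_f\Big(\sum_{k\le n}v_kJ_k\Big)^\varepsilon\le(n+1)C^\varepsilon.$$

So by (3.4), almost surely $\sum v_kJ_k$ grows at most polynomially in $n$. Fix $\delta>0$. By Lemma 3.1, for large $n$ every $g\in B_\delta$ has $\|g-u\|\ge\delta/2$. Then

$$\int_{B_\delta}L\,d\nu_n\le e^{-\varepsilon\delta^2N/8}\sum_{k\le n}v_kJ_k,$$

and consistency follows from Lemma 4.1.

*The case $\gamma>0$.* Keeping only the term $k=n$, we find

$$\int L\,d\nu_n\ge T_n(2\pi)^{N/2}\exp\{\tfrac12N\|z\|^2\}.$$

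By Lemma 3.1, almost surely $\limsup N^{-1}\log\int L\,d\nu_n\ge\gamma$.

Choose $0<\delta<\gamma$ with $2\pi e\delta^2\le1$, and let $A=\{g:\|g-f\|<\delta\}$. In terms of the $D=2^k$ values of $g$, the set $A\cap\Theta_k$ lies in a Euclidean ball of radius $\delta\sqrt D$. The volume of that ball is at most

$$\int_{\mathbb R^D}\exp\Big\{\frac D2-\frac{|x|^2}{2\delta^2}\Big\}dx=(2\pi e\delta^2)^{D/2}\le1.$$

Hence $\nu_n(A)\le1$. On $A$ we have $\|y-g\|\ge\|y-f\|-\delta$. So (3.2) and Lemma 3.1 give, almost surely,

$$\limsup\frac1N\log\int_AL\,d\nu_n\le\tfrac12\big[1-(1-\delta)^2\big]<\delta<\gamma.$$

Therefore $\liminf\tilde\pi_n(A)=0$ almost surely, and consistency fails at $f$. □
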